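# A sharp converse to the Lipschitz continuity theorem for value functions of $C^k$ programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of a level-bounded smooth program satisfying the Mangasarian–Fromovitz constraint qualification is locally Lipschitz. We prove the converse. For all integers $k,m\geqslant1$, every Lipschitz function on $[0,1]^m$ is the value function of such a program with $C^k$ data, $km+2$ variables, $m+1$ inequality constraints and a unique, Hölder continuous solution. For programs without an abstract set constraint, neither number can be lowered, even if the qualification is weakened to a local error bound together with the singular multiplier criterion. Under the error bound alone, all $\beta$-Hölder functions occur exactly when the number of variables exceeds $km/\beta$. If more constraints are allowed, the multiplier estimate can also be matched, to any positive accuracy, with the convex hull of any bounded upper semicontinuous convexificator.

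**Keywords:** Sensitivity analysis; Value function; Local error bound; Convexificator; Critical set

## 1. Introduction

This paper deals with the parametric optimization problem

$$\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & g_j(x,y)\leqslant0,\ j\in J:=\{1,\dots,p\},\\ & h_i(x,y)=0,\ i\in I:=\{1,\dots,q\},\end{array}\tag{1}$$

where $x\in\mathbb R^n$ is the decision variable, $y\in\mathbb R^m$ is the parameter, and the data are of class $C^k$ for an integer $k\geqslant1$. We call (1) a $C^k$ program.

Gauvin and Dubeau [8] showed that, under the Mangasarian–Fromovitz constraint qualification (MFCQ) and a compactness assumption, the value function of (1) is locally Lipschitz and its subgradients are estimated by Lagrange multipliers. Much later work weakens the hypotheses or refines the estimates; see, e.g., [9,10,14,17]. In particular, Alavi Hejazi and Nobakhtian [1] replace MFCQ by a local error bound, and use convexificators [12] to obtain subdifferential estimates and conditions for Lipschitz continuity.

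These results leave open whether smooth data and a constraint qualification force anything beyond Lipschitz continuity. In special cases they do: the minimum of a $C^2$ family over a fixed compact set is locally semiconcave, and extrema of smooth families are studied in [17, Chapter 10] and [20]. In the other direction, every $L$-Lipschitz function satisfies $v(y)=\min_w\{v(w)+L\|y-w\|\}$, a device familiar from differential games [7], but the data of this problem are as rough as $v$. Smooth bilevel programs without a constraint qualification can encode arbitrary lower semicontinuous functions [3], and individual smooth problems with misleading multipliers appear in [4]. We know of no converse to the Gauvin–Dubeau theorem.

Our first aim is to prove such a converse. Every Lipschitz function on $[0,1]^m$ is the value function of a $C^k$ program satisfying MFCQ, with $n=km+2$ and $p=m+1$. The objective is linear and only the right-hand sides are perturbed. The solution is unique, and it is Hölder continuous with any prescribed exponent below $1/k$. With more constraints, the multiplier estimate approximates the convex hull of any given bounded upper semicontinuous convexificator. If only the error bound is required, every $\beta$-Hölder function is obtained as soon as $n>km/\beta$.

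Our second aim is to show that these thresholds are exact for problems of the form (1). They are needed for the typical function in the sense of Baire category, and the lower bounds hold under the error bound in place of MFCQ. Thus, to represent all Lipschitz functions, one needs

- one variable if no qualification is imposed;
- $km+1$ variables under the error bound;
- $km+2$ variables under the error bound and the singular multiplier criterion, or under MFCQ.

The constructions descend from the singular maps of Whitney [19] and Kaufman [13]. To make the solution unique, we need an embedded $m$-cube of dimension greater than $km$ in $\mathbb R^{km+1}$. Such embeddings are classical for $m=1$ [2,19], and David and Toro [6] cover $k=1$. For the general case we iterate a folding of boxes of the kind used in [11]. The lower bounds combine the error bound with an argument of Morse [15].

Section 2 collects definitions and three auxiliary lemmas. Section 3 contains the representation theorems, the matching lower bounds, and examples that delimit the hypotheses.

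## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $d_S$ for the distance to a set $S$, and $\mathrm{co}\,S$ for its convex hull. The letter $C$ denotes positive constants that may change from line to line. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. A *portion* of a set is a nonempty relatively open subset of it. A property is *typical* in a complete metric space if it holds outside a meagre set.

Throughout, $m\geqslant1$, $Y:=[0,1]^m$, $z=(x,y)$ and $\pi(z):=y$. The residual and the set of feasible pairs are

$$\varphi(z):=\sum_{j\in J}\max\{g_j(z),0\}+\sum_{i\in I}|h_i(z)|,\qquad \Omega:=\{z:\varphi(z)=0\}.$$

A pair $(x,y)$ is *optimal* if $x$ is a global solution of (1) at $y$. The program *represents* $v$ on a set $U$ if, for every $y\in U$, its minimum is attained and equals $v(y)$. It is *level-bounded* if $\{z\in\Omega:f(z)\leqslant c,\ \|y\|\leqslant c\}$ is bounded for every $c$.

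For $z\in\Omega$, let $J(z)$ be the set of active inequalities, and put

$$T(z):=\{e:\langle\nabla g_j(z),e\rangle\leqslant0\ (j\in J(z)),\ \langle\nabla h_i(z),e\rangle=0\ (i\in I)\}.$$

The polar cone $T(z)^\circ$ consists of the vectors $\sum_{j\in J(z)}\lambda_j\nabla g_j(z)+\sum_{i}\mu_i\nabla h_i(z)$ with $\lambda_j\geqslant0$. The subspace $V(z):=T(z)\cap(-T(z))$ is the common kernel of the derivatives of the active constraints, equalities included.

**Definition 1.** Let $\bar z\in\Omega$.

- The *local error bound* (EB) holds at $\bar z$ if $d_\Omega\leqslant\kappa\varphi$ near $\bar z$ for some $\kappa>0$.
- The *singular multiplier criterion* (SM) holds at $\bar z$ if $(0,\eta)\in T(\bar z)^\circ$ implies $\eta=0$. By Farkas' lemma, this means that $\pi(T(\bar z))=\mathbb R^m$.
- MFCQ holds at $\bar z$ if the vectors $\nabla_xh_i(\bar z)$ are linearly independent and some $u$ orthogonal to them satisfies $\langle\nabla_xg_j(\bar z),u\rangle<0$ for all $j\in J(\bar z)$.

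Condition (SM) is the usual test for Lipschitz continuity: it makes the multiplier estimate of the singular subdifferential trivial. MFCQ implies (SM), and it implies (EB) by [16]. The set of *shadow prices* given by Lagrange multipliers is

$$P(y):=\{\eta:(0,\eta)\in\nabla f(z)+T(z)^\circ\text{ for some optimal pair }z=(x,y)\}.$$

**Definition 2** ([12]). A closed set $\partial v(y)\subset\mathbb R^m$ is a *convexificator* of $v$ at $y$ if the lower and upper Dini derivatives satisfy, for all $d$,

$$v^-(y;d)\leqslant\sup_{\zeta\in\partial v(y)}\langle\zeta,d\rangle,\qquad v^+(y;d)\geqslant\inf_{\zeta\in\partial v(y)}\langle\zeta,d\rangle .$$

The mapping $\partial v$ is *upper semicontinuous* (u.s.c.) if, for all $y$ and $\varepsilon>0$, one has $\partial v(y')\subset\partial v(y)+\varepsilon\mathbb B$ for $y'$ near $y$.

**Remark 1.** If a level-bounded $C^1$ program satisfies MFCQ at its optimal pairs, then its value function $v$ is locally Lipschitz where finite, and its Clarke subdifferential lies in $\mathrm{co}\,P(y)$; see [8] and [17, Chapter 10]. The multipliers are locally bounded and have a closed graph, so $P$ is a bounded u.s.c. convexificator of $v$. Theorems 1 and 2 below are converses of these two facts.

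The first lemma is a case of Whitney's extension theorem.

**Lemma 1.** *Let $E\subset\mathbb R^N$ be nonempty and compact, let $s>k$, and let $b:E\to\mathbb R$ satisfy $|b(e)-b(e')|\leqslant C\|e-e'\|^s$. There are $B,\Delta\in C^k(\mathbb R^N)$, with gradients vanishing on $E$, such that*

$$|B(u)-b(e)|\leqslant C\|u-e\|^s,\qquad d_E(u)^s\leqslant\Delta(u)\leqslant Cd_E(u)^s\qquad(u\in\mathbb R^N,\ e\in E).$$

**Proof.** Take a Whitney partition of unity $(\phi_Q)$ on $\mathbb R^N\setminus E$ [18, Chapter VI]. Its supports have bounded overlap, $d_E$ is comparable to $r_Q:=\operatorname{diam}Q$ on the support of $\phi_Q$, and $|D^\alpha\phi_Q|\leqslant Cr_Q^{-|\alpha|}$. Let $e_Q\in E$ be nearest to $Q$. Set $B:=b$ on $E$ and $B:=\sum_Qb(e_Q)\phi_Q$ elsewhere.

If $u$ is in the support of $\phi_Q$, then $\|e_Q-e\|\leqslant C\|u-e\|$ for every $e\in E$. Hence the identity

$$B(u)-b(e)=\sum_Q\big(b(e_Q)-b(e)\big)\phi_Q(u)$$

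gives the first estimate. Differentiating it and taking $e$ nearest to $u$ gives $|D^\alpha B(u)|\leqslant Cd_E(u)^{s-|\alpha|}$ for $1\leqslant|\alpha|\leqslant k$. Since $s>k$, induction on $|\alpha|$ shows that these derivatives exist on $E$, vanish there and are continuous. The same argument applies to $\Delta:=C\sum_Qr_Q^s\phi_Q$, extended by zero. □

The next lemma is the form of Morse's argument [15] that we need.

**Lemma 2.** *Let $A$ be a nonempty subset of an open set $O\subset\mathbb R^d$, and let $\Theta$ be a vector-valued $C^l$ map on $O$, $l\geqslant0$, that vanishes on $A$. There are a portion $A'$ of $A$, a constant $C$ and a modulus $\omega$ with the following property. Any two points of $A'$ at distance $\rho>0$ are joined in $O$ by a path of length at most $C\rho$ on which $\|\Theta\|\leqslant\omega(\rho)\rho^l$.*

**Proof.** We use induction on $d+l$. The case $d=0$ is trivial. If $l=0$, intersect $A$ with a small ball and use segments and uniform continuity.

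Let $d,l\geqslant1$. If $D\Theta$ vanishes on $A$, apply the induction hypothesis to $D\Theta$ and integrate along the path. Otherwise some component of $\Theta$ has a nonzero gradient at a point of $A$. Near this point its zero set is a $C^l$ hypersurface containing $A$. Apply the induction hypothesis in a bi-Lipschitz $C^l$ chart of this hypersurface. □

The error bound turns almost feasible paths into feasible ones.

**Lemma 3.** *Let (EB) hold at $\bar z$, and let $O_1$ be a neighborhood of $\bar z$. There are a neighborhood $O\subset O_1$ of $\bar z$ and a constant $C$ with the following property. If $\delta>0$ and $\gamma$ is a path in $O$ with endpoints in $\Omega$ on which $\varphi\leqslant\delta$, then some path in $\Omega\cap O_1$ has the same endpoints and lies in $\gamma+C\delta\mathbb B$.*

**Proof.** For $z,z'\in\Omega$ near $\bar z$, continuous differentiability gives $\varphi((z+z')/2)=o(\|z-z'\|)$ uniformly. By (EB), some point of $\Omega$ is within $\frac23\|z-z'\|$ of both $z$ and $z'$. Repeated bisection produces a continuous path in $\Omega$ from $z$ to $z'$ that stays within $\sum_{l\geqslant1}(2/3)^l\|z-z'\|=2\|z-z'\|$ of $z$.

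Divide $\gamma$ into arcs of diameter at most $\delta$, and replace each division point by a nearest point of $\Omega$. This moves it by at most $\kappa\delta$. Join consecutive points as above. All points used lie within a fixed multiple of $\operatorname{diam}O$ from $\bar z$. Hence, for small $O$, the construction is valid and stays in $O_1$. □

## 3. Main results

We begin with the embedding that will serve as the solution map.

**Lemma 4.** *Let $0<\theta<\theta'<1$ and $\theta'>m/N$. There is a map $\xi:Y\to\mathbb R^N$ such that*

$$C^{-1}\|y-y'\|^{\theta'}\leqslant\|\xi(y)-\xi(y')\|\leqslant C\|y-y'\|^{\theta}\qquad(y,y'\in Y).$$

**Proof.** Note that $N>m$.

*Step 1: folding a strip.* Let $a\geqslant2$ and $H:=4a-2\pi$. Join the planar segments $\{4j\}\times[3,3+H]$, $j\in\mathbb Z$, alternately at the top and at the bottom by semicircles of radius 2. Parametrize the resulting curve $\gamma$ by arc length, so that it enters the $j$th segment at time $4aj$. With $\nu$ a continuous unit normal, put $S(u_1,u_2):=\gamma(u_1)+u_2\nu(u_1)$.

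On $\{|u_2|<3/2\}$, the map $S$ is a piecewise smooth homeomorphism onto the open $3/2$-neighborhood of the curve. The singular values of its derivative lie in $[1/4,7/4]$. It sends $\mathbb R\times[0,1]$ into $\mathbb R\times[0,4a]$, and on this strip

$$\tfrac14\min\{\|u-u'\|,1\}\leqslant\|S(u)-S(u')\|\leqslant2\|u-u'\|,\qquad|S_1(u)-u_1/a|\leqslant5.\tag{2}$$

For the lower bound, note that if $\|S(u)-S(u')\|<1/2$, the segment between these points lies in the $3/2$-neighborhood, where $S^{-1}$ is locally 4-Lipschitz.

For $b\geqslant1$, the map $bS(\cdot/b)$ sends $\mathbb R\times[0,b]$ into $\mathbb R\times[0,4ab]$ and satisfies (2) with $5b$ in place of 5.

*Step 2: folding a slab.* Let $\Sigma:=\mathbb R^m\times[0,1]^{N-m}$ and $\ell:=m(N-m)$, and write $[u]$ for the first $m$ coordinates of $u$. For each of the $\ell$ pairs $i\leqslant m<j$ in turn, apply $bS(\cdot/b)$ to the coordinates $(u_i,u_j)$ and keep the others fixed. Here $[0,b]$ is the current range allotted to the $j$th coordinate. The composition $F_0$ maps $\Sigma$ into $\mathbb R^m\times[0,(4a)^m]^{N-m}$ and satisfies

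$$4^{-\ell}\min\{\|u-u'\|,1\}\leqslant\|F_0(u)-F_0(u')\|\leqslant2^\ell\|u-u'\|,$$

$$\big\|[F_0(u)]-a^{m-N}[u]\big\|\leqslant5\ell(4a)^m.$$

Fix $\sigma$ with $\max\{\theta,m/N\}<\sigma<\theta'$. Define $R$ by $R^{1-\sigma}=a^{N-m}$, and put $F:=R^{-\sigma}F_0$. Since $\sigma>m/N$, we have $a^m=o(R^\sigma)$ as $a\to\infty$. We can therefore fix $a$ so large that $R^{-\theta}\leqslant1/2$, $F(\Sigma)\subset\Sigma$, $\|[F(u)]-[u]/R\|\leqslant1$, and

$$R^{-\theta'}\min\{\|u-u'\|,1\}\leqslant\|F(u)-F(u')\|\leqslant R^{-\theta}\|u-u'\|.\tag{3}$$

*Step 3: iteration.* For all $y\in\mathbb R^m$ we have $\|F(Ry,0)-(y,0)\|\leqslant N$. By (3), the limit $\xi(y):=\lim_jF^j(R^jy,0)$ exists, and

$$\|\xi(y)-(y,0)\|\leqslant2N,\qquad\xi(y)=F(\xi(Ry)).$$

For distinct $y,y'\in Y$, choose $j\geqslant0$ with $5N\leqslant R^j\|y-y'\|<5NR$. Then $1\leqslant\|\xi(R^jy)-\xi(R^jy')\|\leqslant9NR$. Applying (3) $j$ times gives

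$$R^{-j\theta'}\leqslant\|\xi(y)-\xi(y')\|\leqslant9NR\cdot R^{-j\theta}.$$

This proves the lemma, because $R^{-j}$ is comparable to $\|y-y'\|$. □

Next we turn a Lipschitz family of polyhedral majorants of $v$ into a smooth program of the form

$$\min\ t\quad\text{s.t.}\quad G_j(u)+\langle a_j,y\rangle\leqslant t,\ j\in J,\qquad x=(u,t)\in\mathbb R^{n-1}\times\mathbb R.\tag{4}$$

Such a program satisfies MFCQ at every feasible pair, as the direction of increasing $t$ shows.

**Lemma 5.** *Let $n\geqslant km+2$ and $0<\theta<1/k$. Suppose that vectors $a_j\in\mathbb R^m$ and Lipschitz functions $b_j,v:Y\to\mathbb R$ satisfy*

$$\max_{j\in J}\{b_j(w)+\langle a_j,y\rangle\}\geqslant v(y)\quad(w,y\in Y),\ \text{ with equality if and only if }w=y.\tag{5}$$

*Then there are $G_j\in C^k(\mathbb R^{n-1})$ for which (4) is level-bounded and represents $v$ on $Y$. On $Y$ its solution is unique and $\theta$-Hölder, and*

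$$P(y)=\mathrm{co}\{a_j:b_j(y)+\langle a_j,y\rangle=v(y)\}.\tag{6}$$

**Proof.** Put $N:=n-1$. Choose $\theta'$ with $\max\{\theta,m/N\}<\theta'<1/k$, and let $s:=1/\theta'>k$. Take $\xi$ from Lemma 4 and set $E:=\xi(Y)$. Since $\|w-w'\|\leqslant C\|\xi(w)-\xi(w')\|^s$, Lemma 1 applies to each $b_j\circ\xi^{-1}$ and yields an extension $B_j$.

Put $G_j:=B_j+K\Delta$ with $K$ large. Then $G_j\circ\xi=b_j$. Moreover, if $\xi(w)$ is a point of $E$ nearest to $u$, then $G_j(u)\geqslant b_j(w)+d_E(u)^s$. Every feasible point of (4) therefore satisfies

$$t\geqslant\max_j\{b_j(w)+\langle a_j,y\rangle\}+d_E(u)^s.\tag{7}$$

This gives level-boundedness. For $y\in Y$, (5) and (7) give $t\geqslant v(y)$, with equality only if $u=\xi(w)$ and $w=y$. The point $(\xi(y),v(y))$ is feasible, so it is the unique solution.

Finally, $\nabla G_j(\xi(y))=0$. Hence the multipliers are exactly the probability vectors supported on the active indices, which is (6). □

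**Theorem 1.** *Let $n\geqslant km+2$, $p\geqslant m+1$ and $0<\theta<1/k$. Every Lipschitz function $v:Y\to\mathbb R$ is represented on $Y$ by a level-bounded $C^k$ program (4) with $n$ variables and $p$ constraints. This program satisfies MFCQ everywhere, and on $Y$ its solution is unique and $\theta$-Hölder.*

**Proof.** Let $L$ be a Lipschitz constant of $v$. Choose $a_1,\dots,a_p$ whose convex hull contains $(L+1)\mathbb B$, and put $b_j(w):=v(w)-\langle a_j,w\rangle$. Then

$$\max_j\{b_j(w)+\langle a_j,y\rangle\}=v(w)+\max_j\langle a_j,y-w\rangle\geqslant v(y)+\|y-w\|,$$

with equality when $w=y$. Apply Lemma 5. □

**Remark 2.** In this program, (7) gives $t-v(y)\geqslant\|y-w\|+d_E(u)^s$. Hence $\|u-\xi(y)\|\leqslant C(t-v(y))^\theta$ at feasible points with $t\leqslant v(y)+1$. So a uniform growth condition of any prescribed order greater than $k$ also holds. For $C^2$ data, growth of order $2+\varepsilon$ is compatible with every Lipschitz value function.

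The shadow prices in Theorem 1 form the same polytope for every $y$. They can instead be prescribed, up to an arbitrarily small error, subject only to the condition in Remark 1.

**Theorem 2.** *Let $v:\mathbb R^m\to\mathbb R$ be continuous, and let $\partial v$ be a bounded u.s.c. convexificator of $v$ on $Y$. Let $n\geqslant km+2$, $0<\theta<1/k$ and $\varepsilon>0$. For some $p$, there is a program with all the properties in Theorem 1 such that*

$$\mathrm{co}\,\partial v(y)\subset P(y)\subset\mathrm{co}\,\partial v(y)+\varepsilon\mathbb B\qquad\text{for every }y\in Y.$$

**Proof.** Put $\Gamma:=\mathrm{co}\,\partial v$ and $\delta:=\varepsilon/4$. We first recall the mean value inequality of [12]. For $w,y\in Y$, the function $\tau\mapsto v(w+\tau(y-w))-\tau(v(y)-v(w))$ has equal values at 0 and 1. It thus attains its minimum over $[0,1]$ at some $\tau<1$, where its lower right derivative is nonnegative. By Definition 2,

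$$v(y)-v(w)\leqslant\langle\zeta,y-w\rangle\quad\text{for some }c\in[w,y]\text{ and }\zeta\in\Gamma(c).\tag{8}$$

In particular, $v$ is Lipschitz on $Y$.

Let $a_1,\dots,a_p$ be a $\delta$-net of the bounded set $\Gamma(Y)+3\delta\mathbb B$, chosen within this set. The sets

$$Y_j:=\{w\in Y:a_j\in\Gamma(w)+4\delta\mathbb B\}$$

are nonempty, and they are closed by upper semicontinuity. Given $c\in Y$, $\zeta\in\Gamma(c)$ and a unit vector $d$, some $a_j$ is within $\delta$ of $\zeta+3\delta d$. For this index,

$$c\in Y_j,\qquad\langle a_j,d\rangle\geqslant\langle\zeta,d\rangle+2\delta.\tag{9}$$

Define $b_j(w):=v(w)-\langle a_j,w\rangle-\delta d_{Y_j}(w)$. For $w\neq y$, take $c,\zeta$ from (8), and take $j$ from (9) with $d=(y-w)/\|y-w\|$. Then $d_{Y_j}(w)\leqslant\|y-w\|$, so

$$b_j(w)+\langle a_j,y\rangle\geqslant v(w)+\langle\zeta,y-w\rangle+\delta\|y-w\|>v(y).$$

For $w=y$, the maximum in (5) equals $v(y)$ and is attained exactly at the indices with $y\in Y_j$.

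Lemma 5 now gives a program with $P(y)=\mathrm{co}\{a_j:y\in Y_j\}$. This set lies in $\Gamma(y)+\varepsilon\mathbb B$ by the definition of $Y_j$. By (9), its support function dominates that of $\Gamma(y)$, so it contains $\Gamma(y)$. □

If only the error bound is required, one variable can be saved and non-Lipschitz functions appear.

**Theorem 3.** *Let $0<\beta\leqslant1$, $n>km/\beta$ and $0<\theta<\beta/k$. Every $\beta$-Hölder function $v:Y\to\mathbb R$ is represented on $Y$ by a level-bounded $C^k$ program*

$$\min\ f(x)\quad\text{s.t.}\quad\Phi(x)=y,\qquad x\in\mathbb R^n.$$

*This program satisfies (EB) everywhere, and on $Y$ its solution is unique and $\theta$-Hölder.*

**Proof.** Choose $\theta'$ with $\max\{\theta,m/n\}<\theta'<\beta/k$, and let $s:=\beta/\theta'>k$. Take $\xi$ from Lemma 4 with $N=n$, and set $E:=\xi(Y)$. Apply Lemma 1 to $v\circ\xi^{-1}$ with exponent $s$, and to the components of $\xi^{-1}$ with exponent $s/\beta$. We obtain $C^k$ maps $B,\Phi,\Delta$ such that $\Delta$ vanishes on $E$ and, for all $x$ and $w\in Y$,

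$$|B(x)-v(w)|\leqslant C\|x-\xi(w)\|^s,\quad\|\Phi(x)-w\|\leqslant C\|x-\xi(w)\|^{s/\beta},\quad\Delta(x)\geqslant d_E(x)^s.$$

Let $f:=B+K\Delta$, which is coercive for large $K$. Suppose that $\Phi(x)=y\in Y$, and let $\xi(w)$ be a point of $E$ nearest to $x$. Then $|v(y)-v(w)|\leqslant Cd_E(x)^s$, so $f(x)\geqslant v(y)+d_E(x)^s$ when $K$ is large. The only feasible point in $E$ is $\xi(y)$, and $f(\xi(y))=v(y)$. Hence $\xi(y)$ is the unique solution. Finally, $d_\Omega(x,y)\leqslant\|\Phi(x)-y\|$, which gives (EB). □

We turn to the lower bounds. Let $\mathcal H_\beta$ be the set of functions on $Y$ with $|v(y)-v(y')|\leqslant\|y-y'\|^\beta$. It is complete in the uniform metric.

**Definition 3.** Let $v:Y\to\mathbb R$ be continuous and $0<\beta\leqslant1$. A ball $c+r\mathbb B\subset\operatorname{int}Y$ is a *well* of $v$ if

$$v(y)>v(c)+r^\beta/4\qquad\text{whenever }\|y-c\|=r.$$

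- For $\beta=1$, we call $v$ *$\beta$-rough* if every nonempty open subset of $Y$ contains a well.
- For $\beta<1$, we call $v$ *$\beta$-rough* if, for a sequence of radii $r\downarrow0$, every ball $c+r\mathbb B\subset\operatorname{int}Y$ with $c\in3r\mathbb Z^m$ is a well.

**Lemma 6.**

(i) *The typical element of $\mathcal H_\beta$ is $\beta$-rough. For $\beta<1$, so is the typical continuous function on $Y$.*

(ii) *If $v$ is $\beta$-rough, then its local minimizers are dense in $Y$. So are the points that are centers of wells of arbitrarily small radii.*

**Proof.** (i) A given ball is a well for an open set of functions. By Baire's theorem, it suffices to create the required wells by a uniformly small perturbation.

Let $\beta=1$ and $c\in\operatorname{int}Y$. Compose $v$ with the nonexpansive map that moves each $y$ toward $c$ by the distance $\min\{\|y-c\|,2r\}$. The result is constant on $c+2r\mathbb B$. After subtracting $\max\{r-\|y-c\|,0\}$, we obtain a function in $\mathcal H_1$ that is within $3r$ of $v$ and has the well $c+r\mathbb B$.

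Let $\beta<1$. By extending $v$, mollifying and multiplying by a factor close to 1, we may assume that $v$ is $L$-Lipschitz and has Hölder constant at most $1-\eta$, with $\eta>0$. Add the function

$$\psi_r(y):=\tfrac12\min\{d_{3r\mathbb Z^m}(y),r\}^\beta.$$

Its Hölder constant is at most $1/2$, so the sum satisfies the inequality defining $\mathcal H_\beta$ whenever $L\|y-y'\|^{1-\beta}\leqslant1/2$. For the remaining pairs it does so once $r$ is small, because $0\leqslant\psi_r\leqslant r^\beta/2$. All the grid balls are wells as soon as $Lr<r^\beta/4$. The same perturbation works in the space of continuous functions.

(ii) Every nonempty open subset of $Y$ contains a well, and the minimum of $v$ over a well is attained in its interior. For each $l$, the centers of wells of radius less than $1/l$ form a dense open set. The intersection of these sets is dense. □

**Theorem 4.** *Let $v$ be $\beta$-rough, and let a $C^k$ program (1) represent $v$ on an open set $U\subset Y$. Let $Z$ be a closed set of optimal pairs such that $\pi(Z)\subset U$ has nonempty interior. Assume (EB) at every point of $Z$. Then:*

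(i) *$n>km/\beta$.*

(ii) *$Z$ is not the graph of a $(\beta/k)$-Hölder map $y\mapsto x(y)$.*

(iii) *If $\beta=1$ and (SM) also holds at every point of $Z$, then $n\geqslant km+2$ and $p\geqslant m+1$.*

**Proof.** *Step 1: localization.* Let $A$ be the set of $z\in Z$ such that $\pi(Z\cap O)$ is nonmeagre for every neighborhood $O$ of $z$. The set $A$ is closed, and a countable covering shows that $\pi(Z\setminus A)$ is meagre. So $A$ is nonempty, and the projection of each portion of $A$ is nonmeagre and $\sigma$-compact. Consequently,

$$\text{the projection of every portion of }A\text{ has nonempty interior.}\tag{10}$$

Near a point of $A$ with the fewest active inequalities, the active set is a constant set $J_0$ on $A$. In this portion, choose $\bar z$ at which the gradients of $g_j$ $(j\in J_0)$ and $h_i$ $(i\in I)$ have maximal rank, and select a basis among them. In a small open neighborhood $O$ of $\bar z$, the common zero set of the selected constraints is a $C^k$ manifold $\mathcal M$ containing $A\cap O$. By maximality of the rank, its tangent space at each $z\in A\cap O$ is $V(z)$. Put $d:=\dim\mathcal M$.

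Let $O_1$ be a ball around $\bar z$ with $\pi(O_1)\subset U$, on which the error bound is valid and $g_j<0$ for $j\notin J_0$. We shrink $O$ so that Lemma 3 applies and $\mathcal M$ is covered by one bounded bi-Lipschitz $C^k$ chart.

*Step 2: the cost of leaving a well.* Let $z=(x,y)\in A\cap O$, and let $y+r\mathbb B$ be a well. Suppose that a path in $O$ joins $z$ to a point $(x',y')\in\Omega$ with $\|y'-y\|\geqslant r$, and that $\varphi\leqslant\delta$ and $f\leqslant f(z)+\delta$ along it. We claim that

$$r^\beta\leqslant C\delta.\tag{11}$$

Indeed, Lemma 3 gives a path in $\Omega\cap O_1$ with the same endpoints, on which $f\leqslant v(y)+C\delta$. It contains a point $(x'',y'')$ with $\|y''-y\|=r$. Hence

$$v(y)+r^\beta/4<v(y'')\leqslant f(x'',y'')\leqslant v(y)+C\delta.$$

*Step 3: degeneracy.* We show that

$$\pi(e)=0\quad\text{and}\quad\langle\nabla f(z),e\rangle=0\qquad\text{for all }z\in A\cap O,\ e\in V(z).\tag{12}$$

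Since the tangent spaces of $\mathcal M$ vary continuously, each identity need only be checked on a dense subset of $A\cap O$. For $e\in V(z)$ we have $\varphi(z+te)=o(|t|)$, and thus $d_\Omega(z+te)=o(|t|)$.

By (10) and Lemma 6(ii), the points $z$ for which $y$ is a local minimizer of $v$ are dense in $A\cap O$. Each of them is a local minimizer of $f$ on $\Omega$, which gives the second identity.

The points $z$ for which $y$ is the center of arbitrarily small wells are dense as well. Suppose that, at such a point, $e\in V(z)$ and $\|\pi(e)\|=1$. Replacing $e$ by $-e$ if necessary, assume $\langle\nabla f(z),e\rangle\leqslant0$. Follow the segment from $z$ to $z+2re$, and then a segment of length $o(r)$ to $\Omega$. Step 2 applies with $\delta=o(r)$ and yields $r^\beta=o(r)$ along a sequence $r\downarrow0$. This is impossible, so (12) holds.

*Step 4: counting.* Let $\Psi$ be the restriction to $\mathcal M$ of the map $(\pi,f,(g_j)_{j\in J_0},(h_i)_{i\in I})$. It is of class $C^k$. By (12) and the definition of $V(z)$, its derivative vanishes on $A\cap O$. Apply Lemma 2 in the chart, with $\Theta=D\Psi$ and $l=k-1$, and integrate. We obtain a portion $A'$ of $A\cap O$ such that any $z,z'\in A'$ at distance $\rho>0$ are joined by a path in $\mathcal M$ on which

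$$\|\Psi-\Psi(z)\|\leqslant\omega(\rho)\rho^k.\tag{13}$$

In particular, $\varphi$ and $f-f(z)$ are at most $C\omega(\rho)\rho^k$ on this path.

By (10), $\pi(A')$ contains an open ball. For small $r$, this ball contains at least $r^{-m}/C$ balls $c+r\mathbb B$ with $c\in3r\mathbb Z^m$. If $\beta<1$, we take $r$ from the sequence in Definition 3, so that they are all wells. Choose $z_c\in A'$ with $\pi(z_c)=c$. For distinct $c,c'$ and $\rho:=\|z_c-z_{c'}\|$, we have

$$r^\beta\leqslant C\omega(\rho)\rho^k.\tag{14}$$

For $\beta=1$, this follows from the $\pi$-component of (13). For $\beta<1$, it follows from (11).

The points $z_c$ lie in a bounded chart of dimension $d$, so $d\geqslant1$, and two of them satisfy $\rho\leqslant Cr^{m/d}$. Then (14) gives $r^\beta=o(r^{km/d})$, that is,

$$d>km/\beta.\tag{15}$$

*Step 5: conclusion.* By (12), $V(\bar z)\subset\mathbb R^n\times\{0\}$. Thus $d\leqslant n$, and (15) proves (i).

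If $Z$ were the graph of a $(\beta/k)$-Hölder map, neighboring grid points would give $\rho\leqslant Cr^{\beta/k}$. Then (14) would read $r^\beta=o(r^\beta)$. This proves (ii).

Finally, assume (SM), and let $W$ be the common kernel of the derivatives $Dh_i(\bar z)$ in $\mathbb R^{n+m}$. By (12), $\pi$ induces a linear map $W/V(\bar z)\to\mathbb R^m$. It sends the cone $T(\bar z)/V(\bar z)$, which contains no line, onto $\mathbb R^m$. It is therefore surjective but not injective, and $\dim W-d\geqslant m+1$. Since $V(\bar z)$ is cut out of $W$ by at most $p$ linear equations, we get $p\geqslant m+1$. Since $\dim W\leqslant n+m$, we get $d\leqslant n-1$, and (15) gives $n\geqslant km+2$. □

The following corollary combines the constructions with the lower bounds. Each qualification in it is required at all optimal pairs over $Y$, and any number of equality constraints is allowed.

**Corollary 1.** *Let $k,m\geqslant1$ be integers and $0<\beta\leqslant1$.*

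(i) *Every Lipschitz function on $Y$ is represented by a $C^k$ program (1) with $n$ variables and $p$ inequalities satisfying MFCQ if and only if $n\geqslant km+2$ and $p\geqslant m+1$. The same holds with (EB) and (SM) in place of MFCQ.*

(ii) *Every $\beta$-Hölder function on $Y$ is represented by a $C^k$ program (1) with $n$ variables satisfying (EB) if and only if $n>km/\beta$.*

(iii) *When the numerical condition in (i) or (ii) fails, the representable functions form a meagre subset of $\mathcal H_1$ or $\mathcal H_\beta$, respectively.*

(iv) *The typical element of $\mathcal H_1$ is represented by no $C^\infty$ program (1) satisfying (EB). The typical continuous function is represented by no $C^1$ program (1) satisfying (EB).*

**Proof.** Sufficiency in (i) and (ii) is given by Theorems 1 and 3. For necessity and for (iii), use Lemma 6(i) and Theorem 4, with $Z$ the set of optimal pairs over a closed ball in $\operatorname{int}Y$. This set is closed because $v$ is continuous. For (iv), apply Theorem 4(i) first with $\beta=1$ and all $k$, and then with $k=1$ and $\beta=1/2,1/3,\dots$. □

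We close with three examples concerning the hypotheses.

**Example 1.** The lower bounds require a constraint qualification. The graph of a continuous $v:Y\to\mathbb R$ is closed, so it is the zero set of some $C^\infty$ function $h(x,y)$. The program $\min\{x:h(x,y)=0\}$ represents $v$ with a single variable.

**Example 2.** The lower bounds do not extend to problems with an arbitrary closed convex constraint $x\in X$, as considered in [1]. Given a Lipschitz $v$, take the program of Theorem 1 with $k=2$, $n=2m+2$ and $p=m+1$. Let $D$ be a closed ball containing $\xi(Y)$, and choose $K$ so that each $G_j+K\|\cdot\|^2$ is convex on $D$. The set

$$X:=\{(u,w,t)\in\mathbb R^{3m+3}:u\in D,\ w_j\geqslant G_j(u)+K\|u\|^2\ (j\in J)\}$$

is closed and convex. The minimum of $t-K\|u\|^2$ over $X$, subject to $w_j+\langle a_j,y\rangle\leqslant t$ for $j\in J$, equals $v(y)$. An error bound holds, since any point of $X$ is made feasible by increasing $t$. In this setting every Lipschitz function on $Y$ thus arises from a quadratic objective and affine functional constraints.

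**Example 3.** Theorem 2 fails for $\varepsilon=0$. Let $m\geqslant2$, $\bar y\in\operatorname{int}Y$ and $v(y):=\|y-\bar y\|$, and let $\partial v$ be the convex subdifferential, so that $\partial v(\bar y)=\mathbb B$. Under MFCQ, the shadow prices of any one solution at $\bar y$ form a polytope whose support function dominates $v^+(\bar y;\cdot)=\|\cdot\|$; see [5,8]. This polytope contains $\mathbb B$ and cannot equal it. Hence $P(\bar y)\not\subset\partial v(\bar y)$.
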